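\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
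\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\eqm}{\cong_{\mathrm{m}}}
\newcommand{\eqb}{\cong_{\mathrm{b}}}
\newcommand{\eqe}{\cong_{\mathrm{e}}}

\begin{document}

\title[Nonlinear Bisimulations of Stochastic Linear Control Systems]{Nonlinear Bisimulations of Stochastic Linear Control Systems: Delay Lines and Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask what becomes of the stochastic bisimulation of Pola, Manes, van der Schaft and Di Benedetto when the relation may be any Borel set instead of a subspace. The systems are linear, in discrete time, with zero--mean and possibly degenerate Gaussian disturbances. On the part of the state reached by the noise, exactly two new identifications appear. Delay lines disconnected from inputs and outputs can be duplicated. Moreover, if the two systems have enough unobservable noise--free states to build a clock, hidden blocks can be multiplied by complex numbers of modulus one. The resulting conditions are always necessary, are checkable in polynomial time for rational data, and are sufficient when no mode unreachable from the noise has modulus $0$ or $1$. Without this spectral assumption, we characterize the systems joined by a chain of Borel bisimulations, show that three links always suffice while two may not, and compute the least dimension attainable along such chains.
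\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Bisimulation was introduced in computer science to express that two processes can match each other's moves \cite{Milner}. It has since been carried over to probabilistic chains \cite{LS}, to Markov processes \cite{DEP} and to control systems \cite{vdS}, where it serves mainly to replace a model by a smaller one. For stochastic systems with continuous states, two choices shape the theory:
\begin{itemize}
\item (T) The sets on which probabilities are compared: only those that are closed under the relation (T1), or all measurable sets (T2);
\item (R) The relations that are admitted: subspaces (R1), or general relations (R2).
\end{itemize}
The tradition of \cite{LS,DEP} is (T1)--(R2). Pola, Manes, van der Schaft and Di Benedetto \cite{PMSD} developed the line (T2)--(R1) for linear systems with possibly degenerate Gaussian disturbances; see also \cite{CDC15,TAC}. They obtained geometric conditions for a subspace to be a bisimulation. They deduced that systems which are reachable from the noise are bisimilar only if they are linearly equivalent \cite[Corollary 4.13]{PMSD}, and they described minimal reductions under assumptions on the generalized eigenspaces \cite[Theorems 5.11 and 5.12]{PMSD}.

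The probabilistic conditions in their definition make sense for any Borel relation. This raises a question that, to our knowledge, has not been asked: \emph{which linear systems become equivalent if the relation need not be a subspace?} For external behavior nothing changes (Lemma \ref{lem:ext}). For bisimulation, (T2) makes the question an isomorphism problem for Gaussian transition kernels, in which neither the dimension nor the eigenvalues of the noise--reachable part are invariants.

We work in the line (T2)--(R2), with zero--mean disturbances. The noise--reachable part of a system splits into three independent factors: a \emph{visible part}, connected to the inputs and outputs; a collection of hidden \emph{delay lines}; and the remaining hidden \emph{core}. Our results are the following.
\begin{itemize}
\item A Borel bisimulation preserves the external behavior, the visible part and the set of lengths of the delay lines, but not their number. It preserves the core up to linear equivalence, unless the two systems together contain a \emph{clock}. In that case it preserves the core up to multiplying blocks by numbers of modulus one. These conditions are also sufficient if no mode unreachable from the noise has modulus $0$ or $1$ (Theorem \ref{thm:main}). The modes reachable from the noise are unrestricted. For rational data the conditions can be checked in polynomial time (Corollary \ref{cor:poly}).
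\item Borel bisimilarity is not transitive. With no spectral assumption, we give complete invariants of the equivalence it generates. Every chain can be shortened to three links, but in general not to two (Theorem \ref{thm:chain}).
\item We give a formula for the least dimension in each class of this equivalence. Under the spectral assumption, and a condition on the inputs that holds when there are none, one bisimulation attains it (Theorem \ref{thm:red}). There are systems of every dimension that no subspace relation can reduce and that a Borel relation reduces to dimension one.
\end{itemize}

Section \ref{sec2} fixes notation and lists the classical facts we use. Section \ref{sec3} contains the definitions and the two basic examples. The classification is proved in Section \ref{sec4} and applied to model reduction in Section \ref{sec5}. Section \ref{sec6} discusses earlier work, and Section \ref{sec7} says what remains open.

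\section{Notation and preliminary facts}\label{sec2}

For a relation $\Rcal\subseteq\Real^{n_1}\times\Real^{n_2}$ we write $\Rcal(X)$ and $\Rcal^{-1}(X)$ for images and preimages. It is \emph{total} if both its projections are onto. We write $\Reach(A,B)$ and $\Obs(A,C)$ for the reachability and observability matrices, $\col$ for vertical stacking, $M^*$ for the conjugate transpose, $x[j]$ for the components of $x$, and $a_+=\max(a,0)$. State spaces of dimension zero are allowed.

Equalities between random variables or $\sigma$--algebras hold up to null sets. A \emph{Gaussian space} is a finite--dimensional space of centered, jointly Gaussian variables, with the covariance as inner product. Two Gaussian processes on one probability space are \emph{not} assumed to be jointly Gaussian. We use the following facts.

\begin{itemize}
\item[(F1)] Projections of Borel sets are measurable for the completion of every Borel probability. A partial injection with Borel graph is a Borel isomorphism between Borel sets. Any two nonatomic Borel probabilities on Euclidean spaces are carried to each other by a Borel bijection \cite[Theorems 21.10, 15.1, 17.41]{Kechris}.
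\item[(F2)] If $H$ is a Gaussian space, $L^2(\sigma(H))$ is the orthogonal sum of the symmetric powers of $H$, and the variables $e^h$, $h\in H$, span a dense subspace. A contraction $\Pi$ of $H$ induces the operator $\Sym(\Pi)=\bigoplus_{q\ge0}\Sym^q(\Pi)$. This construction respects products and turns orthogonal sums into tensor products. The orthogonal projection onto $H'\subseteq H$ induces the conditional expectation given $\sigma(H')$ \cite[Chapters 2 and 4]{Janson}.
\item[(F3)] Two real square matrices $N_1,N_2$ of the same size are orthogonally similar if every word in $N_1,N_1^T$ has the same trace as the corresponding word in $N_2,N_2^T$ \cite{Specht,Pearcy}.
\end{itemize}

\section{Equivalence notions}\label{sec3}

For $i=1,2$ we consider
\begin{equation}\label{eq:sys}
\Sigma_i:\left\{
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iu(t)+G_iw_i(t),\\
y_i(t)&=C_ix_i(t)+\nu_i(t),
\end{aligned}\right.
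\end{equation}
with $x_i\in\Real^{n_i}$ and common input and output spaces. Inputs are deterministic sequences. The disturbances $w_i(t)\sim\Ncal(0,I)$ and $\nu_i(t)\sim\Ncal(0,\Psi_i)$ are white and independent. This is the class of \cite{PMSD}, except that $w_i$ has zero mean. Put
\[
W_i=G_iG_i^T,\qquad \Gcal_i=\im\Reach(A_i,G_i),\qquad \Qcal_i=\ker\Obs(A_i,C_i).
\]
We call $\Sigma_i$ \emph{noise--reachable} if $\Gcal_i=\Real^{n_i}$.

\begin{definition}\label{def:bis}
A total Borel relation $\Rcal\subseteq\Real^{n_1}\times\Real^{n_2}$ is a \emph{Borel bisimulation} if, for every pair of initial states in $\Rcal$, every input, every $t\ge0$ and all Borel sets $X_i\subseteq\Real^{n_i}$:
\begin{itemize}
\item[(i)] $\mathbf P\big(x_1(t)\in X_1\big)=\mathbf P\big(x_2(t)\in\Rcal(X_1\cap\supp x_1(t))\big)$;
\item[(ii)] $\mathbf P\big(x_2(t)\in X_2\big)=\mathbf P\big(x_1(t)\in\Rcal^{-1}(X_2\cap\supp x_2(t))\big)$;
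\item[(iii)] the processes $y_1$ and $y_2$ have the same law.
\end{itemize}
We write $\Sigma_1\eqm\Sigma_2$ if such a relation exists.
\end{definition}

The probabilities are defined by (F1). Requiring $\Rcal$ to be a subspace gives the notion $\eqb$ of \cite[Definition 3.6]{PMSD}. Requiring a total subspace that satisfies only (iii) gives the external equivalence $\eqe$ of \cite[Definition 3.2]{PMSD}. Two systems are \emph{linearly equivalent} if $\Psi_1=\Psi_2$ and some invertible $T$ satisfies
\[
TA_1=A_2T,\qquad TB_1=B_2,\qquad C_1=C_2T,\qquad TW_1T^T=W_2 .
\]
The last condition replaces $TG_1=G_2$ in \cite{PMSD}, since the laws depend on $G_i$ only through $W_i$.

With $\At=\diag(A_1,A_2)$ and $\Bt=\col(B_1,B_2)$, define the $\At$--invariant subspaces
\begin{gather*}
\Ecal=\{(x_1,x_2): C_1A_1^tx_1=C_2A_2^tx_2\ \text{for all }t\ge0\},\qquad \Pcal=\im\Reach(\At,\Bt),\\
\Lambda=\Pcal\cap(\Gcal_1\times\Gcal_2),\qquad \Mcal=\Pcal+(\Gcal_1\times\Gcal_2).
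\end{gather*}

\begin{lemma}\label{lem:ext}
If a total relation $\Rcal$ satisfies (iii), then $\Rcal\subseteq\Ecal$, $\Pcal\subseteq\Ecal$, $\Psi_1=\Psi_2$, and $\Ecal$ is total and satisfies (iii). In particular $\Sigma_1\eqe\Sigma_2$.
\end{lemma}

\begin{proof}
Comparing output means, first for zero input and then for any input, gives the two inclusions. Comparing covariances at $t=0$ gives $\Psi_1=\Psi_2$. The output covariances depend neither on the initial state nor on the input, so (iii) holds on all of $\Ecal$.
\end{proof}

The next two examples show what a nonlinear relation can do.

\begin{example}[Delay lines]\label{ex:delay}
The \emph{delay line} of length $k\ge1$ is the system without inputs and outputs
\[
x[1](t+1)=w(t),\qquad x[j+1](t+1)=x[j](t),\quad 1\le j<k,
\]
with $w$ scalar. We denote both the system and its state matrix by $J_k$. The product of $d\ge1$ independent copies obeys the same equations with $x[j],w\in\Real^d$. For $d,d'\ge1$, choose by (F1) a Borel bijection $\beta:\Real^d\to\Real^{d'}$ sending $\Ncal(0,I_d)$ to $\Ncal(0,I_{d'})$. Applying $\beta$ to each $x[j]$ maps the trajectories driven by $w$ to those driven by $\beta(w)$. Hence $d$ copies of $J_k$ are Borel bisimilar to $d'$ copies.
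\end{example}

\begin{example}[A clock]\label{ex:clock}
For $0<\alpha<1$ let $\Sigma_\pm$ be the scalar systems $x(t+1)=\pm\alpha x(t)+w(t)$, with $B=0$ and $C=0$. Append to each a noise--free state $\tau(t+1)=2\tau(t)$. Relate $(x_1,\tau_1)$ to $(x_2,\tau_2)$ when
\[
(\tau_1,\tau_2)\neq0\quad\text{and}\quad x_2=(-1)^jx_1,\qquad\text{where } j=\lfloor\log_2\|(\tau_1,\tau_2)\|\rfloor .
\]
The relation is total, and $j$ increases by one at each step. Since $(-1)^{j+1}(\alpha x_1+w)=-\alpha x_2\pm w$, it is a Borel bisimulation between the enlarged systems.
\end{example}

To state that there is nothing else, we need a decomposition. Let $S=(A,D,W,C)$ be a noise--reachable system with input matrix $D$ and no output noise. Its Gramians satisfy
\begin{equation}\label{eq:gram}
\Gamma_t=\sum_{j=0}^{t-1}A^jW(A^T)^j,\qquad \Gamma_{s+t}=\Gamma_s+A^s\Gamma_t(A^T)^s .
\end{equation}
Fix $K>\dim S$ and call $S$ \emph{normalized} if its coordinates are chosen so that $\Gamma_K=I$. A linear equivalence between normalized systems is orthogonal.

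A \emph{product decomposition} of $S$ is a direct sum decomposition of the state space in which $A$ and $W$ are block diagonal, so that the factors are driven by independent noises. All $\Gamma_t$ are then block diagonal. Thus, in normalized coordinates, product decompositions are the orthogonal decompositions into subspaces invariant under $A$, $A^T$ and $W$. We call such subspaces \emph{summands}. A factor is \emph{hidden} if its blocks of $D$ and $C$ vanish.

Let $\Vcal$ be the smallest summand containing $\im D$ and $\im C^T$. Then $\Vcal^\perp$ is the largest hidden factor. Splitting off delay lines from $\Vcal^\perp$ as long as possible, we get
\begin{equation}\label{eq:dec}
S=S^{\mathrm v}\times S^{\mathrm c}\times\prod_{k\ge1}(J_k)^{\times d_k},
\end{equation}
where $S^{\mathrm v}$ lives on $\Vcal$, and $S^{\mathrm c}$ is hidden and has no delay line as a factor. The family $\{A,A^T,W\}$ is closed under transposition. It is therefore completely reducible, and by polar decomposition isomorphic summands are orthogonally isomorphic. Since $J_k$ is irreducible, the numbers $d_k$ and the linear equivalence classes of $S^{\mathrm v}$ and $S^{\mathrm c}$ are determined by $S$. They do not depend on $K$, because product decompositions do not.

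\begin{definition}
In \eqref{eq:dec}, $S^{\mathrm v}$ is the \emph{visible part}, $S^{\mathrm c}$ is the \emph{core}, and $\Delta(S)=\{k:d_k>0\}$ is the \emph{delay set}. Two cores $(A_i,W_i)$ are \emph{phase equivalent} if there are invertible complex matrices $T_1,T_2$ and complex numbers $z_j$ with $|z_j|=1$ such that, for a common block partition,
\begin{gather*}
T_1A_1T_1^{-1}=\diag(F_1,\dots,F_r),\qquad T_2A_2T_2^{-1}=\diag(z_1F_1,\dots,z_rF_r),\\
T_1W_1T_1^*=T_2W_2T_2^*=\diag(M_1,\dots,M_r).
\end{gather*}
\end{definition}

\begin{definition}\label{def:noise}
Given $\Sigma_1$ and $\Sigma_2$, choose a matrix $\col(D_1,D_2)$ with image $\Lambda$. The \emph{noise subsystem} $S_i$ has state space $\Gcal_i$, state and output maps $A_i|_{\Gcal_i}$ and $C_i|_{\Gcal_i}$, noise $G_iw_i$ and input matrix $D_i$. The same system without inputs is denoted by $S_i^0$; it depends on $\Sigma_i$ only. The pair $(\Sigma_1,\Sigma_2)$ \emph{has a clock} if
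\[
\Qcal_1\times\{0\}\not\subseteq\Mcal\qquad\text{and}\qquad\{0\}\times\Qcal_2\not\subseteq\Mcal .
\]
\end{definition}

The space $\Lambda$ consists of the displacements that a common input can produce without moving the cosets of $\Gcal_1$ and $\Gcal_2$. If there are no inputs, having a clock means that each system has an unobservable state not reachable from the noise.

\section{Geometric conditions}\label{sec4}

Throughout this section $K>n_1+n_2$ is fixed and the noise subsystems are normalized.

\subsection{Technical lemmas}

We first show that (i) and (ii) force the relation to be a bijection between the supports, up to null sets.

\begin{lemma}\label{lem:bij}
Let $\rho_1,\rho_2$ be Borel probabilities with supports $Z_1,Z_2$. Let $\Rcal$ be a Borel relation such that $\rho_1(X_1)=\rho_2(\Rcal(X_1\cap Z_1))$ and $\rho_2(X_2)=\rho_1(\Rcal^{-1}(X_2\cap Z_2))$ for all Borel $X_1,X_2$. Let $\varphi$ be the partial bijection formed by the pairs of $\Rcal\cap(Z_1\times Z_2)$ that share neither component with another such pair. Then $\varphi$ restricts to a Borel isomorphism between sets of full measure, and it sends $\rho_1$ to $\rho_2$.
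\end{lemma}

\begin{proof}
Replace $\Rcal$ by $\Rcal\cap(Z_1\times Z_2)$. For a ball $X$, the measures of $\Rcal(X)$ and $\Rcal(X^c)$ add up to one, and their union has measure one. Their intersection is therefore null. Using countably many balls that separate points, we find a Borel set $Z_2'$ of full measure whose points have exactly one partner. Define $Z_1'$ in the same way. Then $\Rcal\cap(Z_1'\times Z_2')$ is the Borel graph of a restriction of $\varphi$. Its domain $Z_1'\setminus\Rcal^{-1}(Z_2\setminus Z_2')$ has full measure, and on subsets $X$ of this domain $\Rcal(X)=\varphi(X)$. Now apply (F1).
\end{proof}

We will use repeatedly that $\varphi$ depends only on $\Rcal$, $Z_1$ and $Z_2$, and not on the measures.

Let $\xi_i$ be the state process of $S_i$ for zero initial state and zero input. The covariance of $\xi_i(t)$ is the Gramian $\Gamma_{i,t}$. When $\xi_1$ and $\xi_2$ are defined on one probability space, put
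\[
\Lcal_t=\{(f_1,f_2): f_1^T\xi_1(t)=f_2^T\xi_2(t)\},\qquad t\ge K .
\]

\begin{lemma}\label{lem:couple}
If $\Sigma_1\eqm\Sigma_2$, then $\xi_1$ and $\xi_2$ can be defined on one probability space so that:
\begin{itemize}
\item[(a)] $\sigma(\xi_1(t))=\sigma(\xi_2(t))$ for all $t\ge0$;
\item[(b)] each $\Lcal_t$ contains the columns of $\col(C_1^T,C_2^T)$ and of $\col(\Gamma_{1,t}^{-1}D_1,\Gamma_{2,t}^{-1}D_2)$, where the matrices are those of $S_1$ and $S_2$;
\item[(c)] if the pair has no clock, $\Lcal_t$ does not depend on $t\ge K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Rcal$ be a Borel bisimulation. Start from a pair $(x_1^0,x_2^0)\in\Rcal$ with zero input, so that $\xi_i(t)=x_i(t)-A_i^tx_i^0$. The supports $Z_i(t)$ of $x_i(t)$ satisfy $Z_i(t+1)=A_iZ_i(t)+\im G_i$, and $Z_i(t)=A_i^tx_i^0+\Gcal_i$ for $t\ge K$. Let $\varphi_t$ be given by Lemma \ref{lem:bij} at time $t$.

For $x$ in the domain of $\varphi_t$, apply Lemma \ref{lem:bij} at time one to the initial pair $(x,\varphi_t(x))\in\Rcal$. We get a map that sends $\Ncal(A_1x,W_1)$ to $\Ncal(A_2\varphi_t(x),W_2)$ and has its graph in $\Rcal\cap(Z_1(t+1)\times Z_2(t+1))$. It agrees with $\varphi_{t+1}$ wherever both are defined. For almost every $x$, the domain of $\varphi_{t+1}$ has full measure under $\Ncal(A_1x,W_1)$. Hence $\varphi_t(x_1(t))$ is a Markov chain with the law of $x_2$, and we take it as $x_2$. This gives (a).

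Since $\Rcal\subseteq\Ecal$, we have $C_1\xi_1(t)=C_2\xi_2(t)$. Let $(a_1,a_2)\in\Lambda$ and $t\ge K$. Some input translates the laws of $x_1(t)$ and $x_2(t)$ by $a_1$ and $a_2$. The supports do not change, so $\varphi_t$ also sends the first translated law to the second. It therefore matches the densities of the translated laws with respect to the original ones. Up to additive constants their logarithms are $a_i^T\Gamma_{i,t}^{-1}\xi_i(t)$. These two variables are centered, so they are equal. This gives (b).

Suppose there is no clock, say $\Qcal_1\times\{0\}\subseteq\Mcal$. By totality $\Rcal$ contains a pair $(x,0)$, and $x\in\Qcal_1$ because $\Rcal\subseteq\Ecal$. So $\At^K(x,0)\in\Mcal$, and some input steers the pair of means into $\Gcal_1\times\Gcal_2$ at time $K$. By Lemma \ref{lem:bij}, $\Rcal$ meets $\Gcal_1\times\Gcal_2$. Choose $(x_1^0,x_2^0)$ in this intersection. Then $Z_i(t)=\Gcal_i$ for $t\ge K$, so $\varphi_t=\varphi$ is independent of $t$. Now $(f_1,f_2)\in\Lcal_t$ if and only if $f_1^Tx-f_2^T\varphi(x)$ is constant Lebesgue almost everywhere on $\Gcal_1$. This gives (c).
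\end{proof}

The next lemma is a standard comparison of log--densities; compare \cite{iVAE}.

\begin{lemma}\label{lem:rigid}
Let $(\eta_1,\zeta_1)$ and $(\eta_2,\zeta_2)$ be non--degenerate centered Gaussian vectors with $\sigma(\eta_1)=\sigma(\eta_2)$ and $\sigma(\zeta_1)=\sigma(\zeta_2)$. Then $E(\zeta_1\mid\eta_1)$ is a linear function of $\eta_2$.
\end{lemma}

\begin{proof}
Write $\eta_2=\varphi(\eta_1)$ and $\zeta_2=\psi(\zeta_1)$, with $\varphi,\psi$ invertible almost everywhere. Let $\Theta_i$ be the off--diagonal block of the inverse covariance of $(\eta_i,\zeta_i)$. The map $\varphi\times\psi$ preserves the density of the joint law with respect to the product of the marginals. Hence, for some functions $q$ and $r$,
\[
x^T\Theta_1y-\varphi(x)^T\Theta_2\psi(y)=q(x)+r(y)\quad\text{for almost all }(x,y).
\]
The left side has mean zero in each variable separately, so both sides vanish. Letting $y$ run through a suitable basis shows that $\Theta_1^T\eta_1$ is linear in $\eta_2$. Finally, $E(\zeta_1\mid\eta_1)$ is a constant matrix times $\Theta_1^T\eta_1$.
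\end{proof}

When the joint law is degenerate there is no density to compare. The following invariant takes its place.

\begin{lemma}\label{lem:trace}
For $i=1,2$ let $H_{i,0},\dots,H_{i,k}$ be subspaces of a Gaussian space, with $\sigma(H_{1,j})=\sigma(H_{2,j})$ for all $j$. Let $P_{i,j}$ be the orthogonal projection onto $H_{i,j}$. Put $\Pi_i=P_{i,k}\cdots P_{i,0}$ and $H_i=\bigcap_jH_{i,j}$. Then $\sigma(H_1)=\sigma(H_2)$ and
\[
\tr\Pi_1-\dim H_1=\tr\Pi_2-\dim H_2 .
\]
\end{lemma}

\begin{proof}
Take $\sum_jH_{i,j}$ as the ambient spaces; they generate the same $\sigma$--algebra $\Fcal$. A vector whose norm is preserved by $\Pi_i$ lies in every $H_{i,j}$. So $\Pi_i=I\oplus\Pi_i^0$ on $H_i\oplus H_i^\perp$, with $\|\Pi_i^0\|<1$.

Let $\mathbb E$ be the corresponding product of conditional expectations on complex $L^2(\Fcal)$. It does not depend on $i$. By (F2),
\[
\mathbb E=I\otimes\Sym(\Pi_i^0)\quad\text{on}\quad L^2(\sigma(H_i))\otimes L^2(\sigma(H_i^\perp)).
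\]
The operator $\Sym(\Pi_i^0)$ is compact. Its nonzero eigenvalues, with algebraic multiplicity, are the monomials in the nonzero eigenvalues of $\Pi_i^0$. In particular the fixed space of $\mathbb E$ is $L^2(\sigma(H_i))$, so $\Hcal=\sigma(H_i)$ does not depend on $i$.

For $z\neq0$ the generalized eigenspace of $\mathbb E$ is $L^2(\Hcal)\otimes Y_i$, where $Y_i$ is that of $\Sym(\Pi_i^0)$. Now $\dim Y_i$ is the largest number of elements $g_a$ of this space with $E(g_a\overline{g_b}\mid\Hcal)=\delta_{ab}$, since such elements are $Y_i$--valued functions that are orthonormal at almost every point. Hence $\dim Y_1=\dim Y_2$, and the two multisets of monomials agree.

This multiset determines the nonzero eigenvalues of $\Pi_i^0$ one at a time. Delete the monomials in the eigenvalues already found, including the monomial $1$. As all eigenvalues have modulus less than one, a remaining element of largest modulus is a further eigenvalue. Thus $\tr\Pi_1^0=\tr\Pi_2^0$.
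\end{proof}

The last lemma interprets phase equivalence as a time--varying change of coordinates. An \emph{intertwining sequence} from $(A_1,W_1)$ to $(A_2,W_2)$ is a sequence of matrices $(T_t)_{t\in\mathbb Z}$ with
\begin{equation}\label{eq:int}
T_{t+1}A_1=A_2T_t,\qquad T_tA_1^*=A_2^*T_{t+1},\qquad T_tW_1=W_2T_t .
\end{equation}

\begin{lemma}\label{lem:phase}
Consider two normalized cores. Let $h_{ij}$ be the dimension of the space $E_{ij}$ of values $T_0$ of real intertwining sequences from core $i$ to core $j$. The following are equivalent:
\begin{itemize}
\item[(a)] the cores are phase equivalent;
\item[(b)] there is an intertwining sequence of real orthogonal matrices;
\item[(c)] $h_{11}+h_{22}=2h_{12}$.
\end{itemize}
If the $h_{ij}$ are defined with constant sequences only, (c) characterizes linear equivalence.
\end{lemma}

\begin{proof}
Intertwining sequences are closed under shifts and linear combinations, and under termwise products, adjoints and inverses. They are also closed under taking the partial isometry $T_t\,g(T_t^*T_t)$ of the polar decomposition, where $g(s)=s^{-1/2}$ and $g(0)=0$. Indeed, $g$ agrees with a polynomial on the spectra at two consecutive times. So an invertible intertwining sequence yields a unitary one.

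(a)$\Rightarrow$(b). In the block coordinates the two Gramians $\Gamma_K$ are equal and block diagonal. After normalizing each block, both changes of coordinates are unitary. The matrices $\diag(z_1^tI,\dots,z_r^tI)$ then give an invertible complex intertwining sequence $U_t$. The real sequence $\operatorname{Re}U_t+s\operatorname{Im}U_t$ intertwines for every real $s$. Each of its determinants is a polynomial in $s$ that does not vanish at $s=\sqrt{-1}$. So all terms are invertible for $s$ outside a countable set.

(b)$\Rightarrow$(a). We argue over $\mathbb C$ by induction on the dimension, given a unitary intertwining sequence $T_t$. Equations \eqref{eq:int} are linear difference equations with constant coefficients, and they have a nonzero solution on $\mathbb Z$. By the Smith normal form they have a solution $z^tT$ with $z\ne0$ and $T\ne0$. Its polar part is $U_t=\lambda^tU$, where $\lambda=z/|z|$ and $U\neq0$ is a partial isometry. The constant sequences $U^*U$ and $UU^*$ project onto summands $Y_1$ and $Y_2$. On these, $\lambda UA_1=A_2U$ and $UW_1=W_2U$, which gives the first pair of blocks.

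For $s$ outside a countable set, both $T_t+sU_t$ and its block $Y_1\to Y_2$ are invertible for all $t$. The Schur complement of that block is an invertible intertwining sequence from $Y_1^\perp$ to $Y_2^\perp$, and the induction applies.

(b)$\Leftrightarrow$(c). The $E_{ij}$ are the four blocks of a real matrix algebra that is closed under transposition. It is therefore a product of matrix algebras over division algebras $\mathbb D_\gamma$. Let $a_{i\gamma}$ be the rank, in the factor $\gamma$, of the projection onto core $i$. Then
\[
h_{11}+h_{22}-2h_{12}=\sum_\gamma(a_{1\gamma}-a_{2\gamma})^2\dim_\Real\mathbb D_\gamma .
\]
So (c) holds if and only if $E_{12}$ contains an invertible matrix. The same computation with constant sequences proves the last claim. If $E_{12}$ contains an invertible matrix then, by shift invariance, each condition $\det T_t\neq0$ is open and dense in the Fr\'echet space of real intertwining sequences. Baire's theorem gives an invertible sequence, hence (b). The converse is clear.
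\end{proof}

\subsection{Invariants of the noise subsystems}

\begin{proposition}\label{prop:nec}
If $\Sigma_1\eqm\Sigma_2$, then $S_1$ and $S_2$ have linearly equivalent visible parts, equal delay sets and phase equivalent cores. If the pair has no clock, the cores are linearly equivalent. The same statements hold for $S_1^0$ and $S_2^0$.
\end{proposition}

\begin{proof}
All matrices are those of the normalized $S_i$; for $S_i^0$ take $D_i=0$. Use the coupling of Lemma \ref{lem:couple} and write $\Fcal_t=\sigma(\xi_i(t))$. A formula without the index $i$ holds for both systems, and a matrix without it acts on pairs componentwise.

\smallskip
\emph{Step 1: the variables that are linear in both states.}
For $s\le t$ and $t\ge K$,
\begin{equation}\label{eq:cond}
\begin{aligned}
E(f^T\xi(t)\mid\Fcal_s)&=\big((A^T)^{t-s}f\big)^T\xi(s),\\
E(f^T\xi(s)\mid\Fcal_t)&=\big(\Gamma_t^{-1}A^{t-s}\Gamma_sf\big)^T\xi(t).
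\end{aligned}
\end{equation}
Condition the equality defining $\Lcal_t$ on $\Fcal_s$ and then on $\Fcal_t$. By \eqref{eq:gram}, $\Lcal_t$ is invariant under
\[
\Gamma_t^{-1}A^{t-s}\Gamma_s(A^T)^{t-s}=I-\Gamma_t^{-1}\Gamma_{t-s}.
\]
Taking $t-s=K$ shows that it is invariant under $\Gamma_t^{-1}$, hence under $\Gamma_t$. Taking $t-s=1$ then shows that it is invariant under $W=\Gamma_1$. Using \eqref{eq:cond} for consecutive times, we obtain
\[
A\Lcal_t\subseteq\Lcal_{t+1},\qquad A^T\Lcal_{t+1}\subseteq\Lcal_t,\qquad W\Lcal_t\subseteq\Lcal_t .
\]
Let $L_{i,t}$ be the two projections of $\Lcal_t$. They satisfy the same inclusions and are invariant under $\Gamma_{i,t}$. By transposition, so do their orthogonal complements.

For $f\in\Lcal_t$, the covariance of the variables defined by $f$ and by $\Gamma_t^{-1}f$ equals both $\|f_1\|^2$ and $\|f_2\|^2$. So $\Lcal_t$ is the graph of an isometry $L_{1,t}\to L_{2,t}$. Extend it by zero on $L_{1,t}^\perp$ to a matrix $T_t$. Then \eqref{eq:int} holds for $t\ge K$. By Lemma \ref{lem:couple}(b), $L_t$ contains $\im D$ and $\im C^T$, and
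\begin{equation}\label{eq:DC}
T_tD_1=D_2,\qquad T_tC_1^T=C_2^T .
\end{equation}

\smallskip
\emph{Step 2: long words.}
A word $v$ in $A$ and $A^T$, read from right to left, defines a walk on $\mathbb Z$, with a step $+1$ for $A$ and $-1$ for $A^T$. Its \emph{degree} is the total displacement, and its \emph{width} is the distance between the extreme positions. Call $v$ \emph{long} if its width is at least $K$. The transpose of a long word is long, and so is any word containing it. We claim that a long word $v$ vanishes on $L_t^\perp$ for all large $t$.

Let $t=t_0,t_1,\dots,t_k$ be the walk started at $t$, and assume all $t_j\ge K$. Let $\eta_1(0),\dots,\eta_1(k)$ be the Gaussian Markov chain in which $(\eta_1(j-1),\eta_1(j))$ has the law of $(\xi_1(t_{j-1}),\xi_1(t_j))$. Apply to $\eta_1(j)$ the almost everywhere invertible map that takes $\xi_1(t_j)$ to $\xi_2(t_j)$. This produces the analogous chain $\eta_2$ for $\xi_2$. By \eqref{eq:cond},
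\[
E(f^T\eta(0)\mid\eta(k))=(\tilde vf)^T\eta(k),
\]
where $\tilde v$ is obtained from $v$ by replacing each $A$ that leads from $s$ to $s+1$ with $\Gamma_{s+1}^{-1}A\Gamma_s$.

The pair $(\eta(0),\eta(k))$ is non--degenerate. Otherwise some nonzero $f^T\xi(t_0)$ would keep its variance under successive conditioning on $\Fcal_{t_1},\dots,\Fcal_{t_k}$. It would then be a linear function of each $\xi(t_j)$. This is impossible, because the walk visits two times $s$ and $s+K$, and $\xi(s+K)$ has covariance $I$ given $\xi(s)$.

Lemma \ref{lem:rigid} now gives $\im\tilde v\subseteq L_{t_k}$. Step 1 gives $\tilde vL_t^\perp\subseteq L_{t_k}^\perp$. Hence $\tilde v$ vanishes on $L_t^\perp$. In particular $(A^T)^K$ vanishes on $L_s^\perp$ for $s\ge2K$, so $\Gamma_s=I+A^K\Gamma_{s-K}(A^T)^K$ is the identity there. Thus $\tilde v=v$ on $L_t^\perp$ once all $t_j\ge2K$, and the claim follows.

\smallskip
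\emph{Step 3: the rigid summand.}
Let $\Ucal$ be the smallest subspace that is invariant under $A$ and $A^T$ and contains $\im D$, $\im C^T$ and the images of all long words. By \eqref{eq:gram},
\begin{equation}\label{eq:W}
W=I-AA^T+A^KW(A^T)^K ,
\end{equation}
so $\Ucal$ is a summand and contains $\Vcal$. It is spanned by finitely many vectors $vx$, where $v$ is long or $x$ is a column of $D$ or $C^T$. By Steps 1 and 2, $\Ucal\subseteq L_t$ for large $t$. By \eqref{eq:int} and \eqref{eq:DC}, $T_t\Ucal_1\subseteq\Ucal_2$ for large $t$, and symmetrically. So there is $t_*\ge K$ such that $T_t$ maps $\Ucal_1$ isometrically onto $\Ucal_2$ for $t\ge t_*$.

Any product of $A_1,A_1^T,W_1$ applied to a column of $D_1$ or $C_1^T$ is sent by $T_t$, for large $t$, to the same expression with index $2$. So $T_t$ is eventually constant on $\Vcal_1$, and it is a linear equivalence of the visible parts.

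Between the summands $\Ucal_i\cap\Vcal_i^\perp$, the $T_t$ form an orthogonal solution of \eqref{eq:int} for large $t$. By compactness, a limit of its shifts is an orthogonal intertwining sequence on $\mathbb Z$. If there is no clock, it is constant by Lemma \ref{lem:couple}(c).

Long words, $C$ and $D^T$ all vanish on a hidden delay line, so every such line lies in $\Ucal^\perp$. By Lemma \ref{lem:phase} it remains to prove two facts about the summands $\Ucal_1^\perp$ and $\Ucal_2^\perp$: they are linearly equivalent once their delay lines are removed, and they have the same delay set.

\smallskip
\emph{Step 4: traces on the complement.}
Write $\xi_i=\xi_i'+\xi_i''$ along $\Ucal_i\oplus\Ucal_i^\perp$; the two components are independent processes. For $t\ge t_*$ we have $\xi_2'(t)=T_t\xi_1'(t)$. Condition on the whole path $(\xi_1'(t))_{t\ge t_*}$, or equivalently on that of $\xi_2'$. Under almost every conditional probability each $\xi_i''$ keeps its law, and $\xi_1''(t)$ and $\xi_2''(t)$ are Borel functions of each other for all $t\ge t_*$. Fix such a probability. If $H_{i,t}$ is the span of the components of $\xi_i''(t)$, then $\sigma(H_{1,t})=\sigma(H_{2,t})$ for $t\ge t_*$.

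Let $N_i$ be the restriction of $A_i$ to $\Ucal_i^\perp$. All long words in $N,N^T$ vanish. So on $\Ucal^\perp$ we have $\Gamma_t=I$ for $t\ge K$, and $W=I-NN^T$ by \eqref{eq:W}. In particular $N$ is a contraction and $\xi''$ is stationary from time $K$ on. Under the isometry $f\mapsto f^T\xi''(t)$, the projection $H_t\to H_{t+1}$ is $N$ and the projection $H_{t+1}\to H_t$ is $N^T$.

Let $\delta_i(r)=\dim(H_{i,t}\cap\dots\cap H_{i,t+r})$, which is zero for $r\ge K$. For a word $v$ of degree zero and width $r$, Lemma \ref{lem:trace} gives
\[
\tr v(N_1)-\tr v(N_2)=\delta_1(r)-\delta_2(r).
\]
For the same word $\tr v(J_k)=(k-r)_+$, the number of starting points from which the walk stays in $\{1,\dots,k\}$. A word of nonzero degree has a long power, so it has trace zero on $N_1$, $N_2$ and on every $J_k$ with $k\le K$. Solving a unitriangular system, we find integers $c_k$ with
\[
\delta_1(r)-\delta_2(r)=\sum_{k=1}^Kc_k(k-r)_+\qquad\text{for all }r\ge0 .
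\]
For each $k$, append $(-c_k)_+$ diagonal blocks $J_k$ to $N_1$ and $(c_k)_+$ such blocks to $N_2$. The resulting matrices have equal traces on all words, including the empty one. By (F3) they are orthogonally similar. They remain so after all summands $J_k$ are removed. Since $W=I-NN^T$, this similarity is a linear equivalence.

\smallskip
\emph{Step 5: the delay set.}
Fix $k\ge1$ and $t>t_*$. Let $H=H_t\cap\dots\cap H_{t+k-1}$, and let $P$ be the projection onto $H$. By Lemma \ref{lem:trace}, $\Hcal=\sigma(H)$ is the same for both systems. So is the $\sigma$--algebra $\Hcal'$ generated by the variables $E(g\mid\Hcal)$, where $g$ ranges over $L^2(\sigma(H_{t-1}))$ and $L^2(\sigma(H_{t+k}))$. Since $E(e^h\mid\Hcal)$ is a positive multiple of $e^{Ph}$, (F2) gives
\[
\Hcal'=\sigma(PH_{t-1}+PH_{t+k}).
\]
Hence $\Hcal'\neq\Hcal$ if and only if $H$ contains a unit vector orthogonal to $H_{t-1}$ and $H_{t+k}$. Equivalently, there is a unit vector $f$ with
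\[
N^Tf=0,\qquad\|N^{k-1}f\|=1,\qquad N^kf=0 .
\]
The first basis vector of a summand $J_k$ has these properties. Conversely, as $N$ is a contraction, they imply $N^TN^{j+1}f=N^jf$ for $j<k-1$. Then $f,Nf,\dots,N^{k-1}f$ are orthonormal and span a summand $J_k$. So $k\in\Delta(S_i)$ if and only if $\Hcal'\neq\Hcal$, a condition that does not depend on $i$.
\end{proof}

\begin{remark}\label{rem:gauge}
The relation itself need not be linear on the core, even for noise--reachable systems. Take the core $x[1](t+1)=w(t)$, $x[2](t+1)=x[1](t)+w'(t)$, together with an independent delay line $z$ of length two. Changing the sign of $x[j]$ whenever $z[j]<0$, for $j=1,2$, is a Borel bisimulation of this system with itself. This is why Step 4 compares invariants instead of linearizing the relation.
\end{remark}

\subsection{Conditions for Borel bisimilarity}

For the converse we use the following assumption on a system:
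\begin{equation}\tag{H}
\text{the map induced by $A$ on $\Real^n/\Gcal$ has no eigenvalue of modulus $0$ or $1$.}
\end{equation}
It is void for noise--reachable systems.

\begin{theorem}\label{thm:main}
Let $\Sigma_1$ and $\Sigma_2$ be as in \eqref{eq:sys}. If $\Sigma_1\eqm\Sigma_2$, then:
\begin{itemize}
\item[$(m_1)$] $\Sigma_1\eqe\Sigma_2$;
\item[$(m_2)$] the visible parts of $S_1$ and $S_2$ are linearly equivalent;
\item[$(m_3)$] $\Delta(S_1)=\Delta(S_2)$;
\item[$(m_4)$] the cores of $S_1$ and $S_2$ are phase equivalent if the pair has a clock, and linearly equivalent if it has none.
\end{itemize}
If both systems satisfy (H), these conditions imply $\Sigma_1\eqm\Sigma_2$.
\end{theorem}

\begin{proof}
(Necessity) This is Lemma \ref{lem:ext} and Proposition \ref{prop:nec}.

(Sufficiency) Define Borel bijections $\theta_j:\Gcal_1\to\Gcal_2$, $j\in\mathbb Z$, factor by factor. On the visible part use $(m_2)$. On the delay lines use $(m_3)$ and Example \ref{ex:delay}. On the core use the sequence of Lemma \ref{lem:phase}(b), chosen constant if there is no clock. For all $\xi\in\Gcal_1$ and $(a_1,a_2)\in\Lambda$,
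\begin{gather}
\theta_{j+1}\text{ sends }\Ncal(A_1\xi,W_1)\text{ to }\Ncal(A_2\theta_j(\xi),W_2),\label{eq:th1}\\
C_2\theta_j(\xi)=C_1\xi,\qquad\theta_j(\xi+a_1)=\theta_j(\xi)+a_2.\label{eq:th2}
\end{gather}

We next build the clock. Let $\Omega=(\Ecal+\Mcal)/\Mcal$. By (H), $\At$ induces on $\Omega$ an invertible map with no eigenvalue on the unit circle. Fix a norm on $\Omega$, and let $\omega^u$ denote the unstable component of $\omega$. For $\omega\neq0$ put
\[
j(\omega)=\begin{cases}-\min\{s\in\mathbb Z:\|\At^s\omega^u\|\ge1\}&\text{if }\omega^u\ne0,\\
-\max\{s\in\mathbb Z:\|\At^s\omega\|\ge1\}&\text{if }\omega^u=0,\end{cases}
\]
and put $j(0)=0$. This function is Borel, and $j(\At\omega)=j(\omega)+1$ for $\omega\neq0$.

The map $\At$ is invertible on $\At^K\Ecal$, and this subspace projects onto $\Omega$. Choose a linear section $\iota:\Omega\to\At^K\Ecal$ and set $m(\omega)=\At^{j(\omega)}\iota(\At^{-j(\omega)}\omega)$. Then $m:\Omega\to\Ecal$ is Borel, $m(\omega)$ lies in the coset $\omega$, and $m(\At\omega)=\At m(\omega)$.

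Let $\Omega'=\Omega\setminus\{0\}$ if there is a clock, and $\Omega'=\Omega$ otherwise. Define
\[
\Rcal=\bigcup_{\omega\in\Omega'}\big(m(\omega)+\Pcal+\operatorname{graph}\theta_{j(\omega)}\big).
\]
The term indexed by $\omega$ lies in the coset $\omega$, and by \eqref{eq:th2} the graphs are invariant under translation by $\Lambda$. Therefore
\begin{equation}\label{eq:fibre}
\Rcal\cap\big(c+(\Gcal_1\times\Gcal_2)\big)=c+\operatorname{graph}\theta_{j(\omega)}\qquad\text{for }\omega\in\Omega',\ c\in m(\omega)+\Pcal .
\end{equation}
Each point of $\Ecal+\Mcal$ can be written as $m(\omega)+p+g$, with $\omega\in\Omega$, $p\in\Pcal$ and $g\in\Gcal_1\times\Gcal_2$ Borel functions of the point. So \eqref{eq:fibre} shows that $\Rcal$ is Borel.

To see that $\Rcal$ is total, take any $x_1$. By $(m_1)$ and Lemma \ref{lem:ext} there is $(x_1,x_2)\in\Ecal$. If there is a clock, we can add to $x_2$ an element of $\Qcal_2$ so that $(x_1,x_2)\notin\Mcal$. In either case $(x_1,x_2)$ lies in one of the cosets in \eqref{eq:fibre}, so $x_1$ has a partner. The other side is symmetric.

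Finally, take an input and an initial pair $m(\omega)+p+(\xi,\theta_j(\xi))\in\Rcal$, with $j=j(\omega)$. The pair of states at time $t$ is $c(t)+(\zeta_1(t),\zeta_2(t))$. Here $c(t)\in m(\At^t\omega)+\Pcal$ is deterministic, and $\zeta_1,\zeta_2$ are the state processes of $S_1^0,S_2^0$ started at $\xi$ and $\theta_j(\xi)$. By \eqref{eq:th1}, the process $\theta_{j+t}(\zeta_1(t))$ has the law of $\zeta_2$.

We have $\theta_{j+t}=\theta_{j(\At^t\omega)}$; for $\omega=0$ this holds because $\theta$ is then constant. By \eqref{eq:fibre}, on the two cosets that carry the states at time $t$, $\Rcal$ is a Borel bijection sending the law of $x_1(t)$ to that of $x_2(t)$. This gives (i) and (ii). Since $c(t)\in\Ecal$ and $\Psi_1=\Psi_2$ by Lemma \ref{lem:ext}, \eqref{eq:th2} gives (iii).
\end{proof}

Example \ref{ex:jordan} below shows that neither half of (H) can be dropped. For noise--reachable systems we obtain the counterpart of \cite[Corollary 4.13]{PMSD}.

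\begin{corollary}
Two noise--reachable systems \eqref{eq:sys} are Borel bisimilar if and only if they become linearly equivalent after deleting, in each of them, all but one hidden delay line of each length that occurs.
\end{corollary}

\begin{proof}
Here (H) is void, there is no clock, and $\Lambda=\Pcal$. We may take $D_i=[\,B_i\ \ A_iB_i\ \cdots\ A_i^{K-1}B_i\,]$, which gives the same visible parts and the same linear equivalences as $B_i$. Deleting hidden factors does not affect the external behavior.
\end{proof}

\begin{corollary}\label{cor:poly}
For rational system matrices, $(m_1)$--$(m_4)$ can be checked in polynomial time. So can $\Sigma_1\eqm\Sigma_2$, for systems that satisfy (H).
\end{corollary}

\begin{proof}
To avoid square roots, do not normalize. Use instead the inner product $\Gamma_K^{-1}$, replace transposes by adjoints, and replace $W$ by $W\Gamma_K^{-1}$. The spaces $\Ecal,\Pcal,\Lambda,\Mcal,\Vcal_i$ and the clock condition are then obtained by rational linear algebra. The delay lines of length $k$ span the sum of the images of the constant intertwiners from $J_k$ to $\Vcal_i^\perp$. This gives $\Delta(S_i)$ and the cores.

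Condition $(m_2)$ holds if and only if some constant intertwiner $T:\Vcal_1\to\Vcal_2$ satisfies \eqref{eq:DC} while its adjoint satisfies the reverse equations. Indeed $T^*T$ and $TT^*$ then fix the generators of $\Vcal_1$ and $\Vcal_2$, so they are identities. This is a linear system. Given $(m_2)$, the noise--driven outputs have equal laws, so $(m_1)$ says that $\Ecal$ is total, $\Pcal\subseteq\Ecal$ and $\Psi_1=\Psi_2$.

For $(m_4)$ use Lemma \ref{lem:phase}(c). The values $T_0$ that can be continued for $s$ steps forward form a decreasing chain of subspaces, defined by a fixed recursion. The chain is therefore constant from $s=K^2$ on, and the same holds backward. So each $E_{ij}$ is obtained by solving \eqref{eq:int} on $|t|\le K^2$.
\end{proof}

\subsection{Chains of bisimulations}

A clock can be attached to any system by a subspace bisimulation. This removes both (H) and the case distinction in $(m_4)$.

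\begin{theorem}\label{thm:chain}
For any two systems \eqref{eq:sys} the following are equivalent:
\begin{itemize}
\item[(a)] they are joined by a finite chain of Borel bisimulations between systems of the form \eqref{eq:sys};
\item[(b)] $\Sigma_1\eqb\Sigma_1'\eqm\Sigma_2'\eqb\Sigma_2$ for some such systems $\Sigma_1'$ and $\Sigma_2'$;
\item[(c)] $\Sigma_1\eqe\Sigma_2$, and $S_1^0$ and $S_2^0$ have linearly equivalent visible parts, equal delay sets and phase equivalent cores.
\end{itemize}
There are pairs satisfying these conditions that no chain of two links joins.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Condition (c) is transitive by Lemma \ref{lem:phase}(b), so (a) implies (c) by Lemma \ref{lem:ext} and Proposition \ref{prop:nec}.

Assume (c). Let $\Sigma_i'$ have state $(\xi,e,\tau)\in\Gcal_i\times\Ecal\times\Real$, with $e=(e_1,e_2)$, dynamics
\[
\xi(t+1)=A_i\xi(t)+G_iw_i(t),\qquad e(t+1)=\At e(t)+\Bt u(t),\qquad\tau(t+1)=2\tau(t),
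\]
and output $C_i(\xi+e_i)+\nu_i$. By Lemma \ref{lem:ext} this is well defined, and the linear map $(\xi,e,\tau)\mapsto\xi+e_i$ is onto. The map sends trajectories of $\Sigma_i'$ to trajectories of $\Sigma_i$ with the same output, and it is injective on the support of the state at each time. Its graph therefore shows $\Sigma_i'\eqb\Sigma_i$.

Construct $\theta_j$ as in the proof of Theorem \ref{thm:main}, from $S_1^0$ and $S_2^0$. Relate $(\xi_1,e,\tau_1)$ to $(\xi_2,e,\tau_2)$ when $(\tau_1,\tau_2)\neq0$ and $\xi_2=\theta_j(\xi_1)$, with $j$ as in Example \ref{ex:clock}. This relation is total and Borel. For fixed $e,\tau_1,\tau_2$ it is a bijection, so (i) and (ii) follow from \eqref{eq:th1}. Condition (iii) follows from \eqref{eq:th1}, $C_2\theta_j=C_1$ and $e\in\Ecal$. This proves (b).

The systems $\Sigma_\pm$ of Example \ref{ex:clock} satisfy (c). They are noise--reachable, so no pair containing one of them has a clock. If $\Sigma_+\eqm\Sigma\eqm\Sigma_-$, Proposition \ref{prop:nec} would make the core of the input--free noise subsystem of $\Sigma$ linearly equivalent to both. This is impossible, since $\alpha\ne-\alpha$.
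\end{proof}

\section{Model Reduction}\label{sec5}

Let $\Sigma$ be a system \eqref{eq:sys} of dimension $n$. Decompose $S^0$ as in \eqref{eq:dec}, with multiplicities $d_k$, and let $\Gcal^\circ\subseteq\Gcal$ be the sum of its visible part and its core. Define
\[
n^*(\Sigma)=n-\dim\Qcal+\dim(\Gcal\cap\Qcal)-\sum_{k\ge1}k\,(d_k-1)_+ .
\]
The quotients of \cite{PMSD} remove an $A$--invariant subspace of $\Qcal$ that meets $\Gcal$ trivially. With Borel relations and chains, the removed subspace need not be invariant, and it can include all repeated delay lines.

\begin{theorem}\label{thm:red}
The least dimension of a system \eqref{eq:sys} joined to $\Sigma$ by a chain of Borel bisimulations is $n^*(\Sigma)$. If $\Sigma$ satisfies (H) and
\begin{equation}\label{eq:inp}
\im\Reach(A,B)\cap(\Gcal+\Qcal)\subseteq\Gcal^\circ,
\end{equation}
then $\Sigma\eqm\Sigma^*$ for a system $\Sigma^*$ of this dimension. Condition \eqref{eq:inp} holds in particular if $B=0$.
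\end{theorem}

\begin{proof}
We have $n^*(\Sigma)\le n$, and
\[
n^*(\Sigma)=(n-\dim\Qcal)-\dim\big(\Gcal/(\Gcal\cap\Qcal)\big)+\dim\Gcal^\circ+\sum_{k\in\Delta(S^0)}k .
\]
The first term is the dimension of the space of free output responses, which $\eqe$ preserves. The second is the observability rank of the visible part of $S^0$. By Theorem \ref{thm:chain}(c), all four terms are constant along chains. This proves the lower bound.

Write $\Gcal=\Gcal'\oplus Y$, where $\Gcal'$ consists of $\Gcal^\circ$ and one delay line of each length in $\Delta(S^0)$, and $Y$ consists of the other delay lines. Choose a complement $Z$ of $\Gcal\cap\Qcal$ in $\Qcal$ and a complement $X$ of $\Gcal+\Qcal$ in $\Real^n$. Let $\pi$ be the projection onto $\Gcal'\oplus X$ along $Y\oplus Z$. Let $\Sigma^*$ be the system on $\Gcal'\oplus X$ with maps $\pi A$, $\pi B$, $\pi G$, $C$ and the same output noise. Its dimension is $n^*(\Sigma)$.

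Since $\ker\pi\subseteq\Qcal$, the total relation $x-x^*\in\Qcal$ is preserved when both systems receive the same input and noise. Hence $\Sigma\eqe\Sigma^*$. The input--free noise subsystem of $\Sigma^*$ is the factor of $S^0$ on $\Gcal'$. So Theorem \ref{thm:chain} joins $\Sigma$ to $\Sigma^*$.

Now assume (H) and \eqref{eq:inp}, and put $\mathcal B=\im\Reach(A,B)$. Choose $X$ to contain a complement of $\mathcal B\cap(\Gcal+\Qcal)$ in $\mathcal B$. Then $\pi$ is the identity on $\mathcal B$. So $\Pcal$ is the diagonal of $\mathcal B$, and $\Lambda$ is the diagonal of $\mathcal B\cap\Gcal\subseteq\Gcal^\circ$. The two noise subsystems thus differ only by the hidden delay lines in $Y$, whose lengths also occur among the hidden delay lines in $\Gcal'$. This gives $(m_2)$--$(m_4)$.

The state map of $\Sigma^*$ modulo $\Gcal'$ is similar to the map induced by $A$ on $\Real^n/(\Gcal+\Qcal)$. Hence $\Sigma^*$ satisfies (H), and Theorem \ref{thm:main} applies.
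\end{proof}

\begin{example}\label{ex:jordan}
Let $A$ be an upper triangular Jordan block of size $n\ge2$ with real eigenvalue $\alpha$. Let $G$ be the first basis vector, $B=0$ and $C=0$. Then $\Sigma^*$ is the scalar system $z(t+1)=\alpha z(t)+w(t)$. If $|\alpha|\notin\{0,1\}$, Theorem \ref{thm:red} gives $\Sigma\eqm\Sigma^*$. For $n=2$ one can take the graph of the continuous map
\[
z=x[1]-\frac{x[2]\log|x[2]|}{\alpha\log|\alpha|}.
\]

In contrast, no subspace bisimulation $\Rcal$ relates $\Sigma$ to a smaller system. By Lemma \ref{lem:bij} the two state laws have a coupling carried by $\Rcal$. So the pair of means stays in $\Rcal$, and $\Rcal$ is $\At$--invariant. If the second system were smaller, $\{x:(x,0)\in\Rcal\}$ would be a nonzero $A$--invariant subspace, and hence would contain $\Gcal$. This contradicts Lemma \ref{lem:bij}.

Now let $n=2$ and $\alpha\in\{0,1\}$. Conditions $(m_1)$--$(m_4)$ still hold, but $\Sigma\eqm\Sigma^*$ fails. For $\alpha=0$, start from $x[2]=0$ and from $x[2]=1$. At time one the supports are the same in both cases. So a single bijection would send both $\Ncal(0,1)$ and $\Ncal(1,1)$ to $\Ncal(0,1)$, which is impossible.

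For $\alpha=1$, start from $x[2]=1$. The supports are constant for $t\ge1$, so the coupling in the proof of Lemma \ref{lem:couple} has the form $z(t)=\varphi(x[1](t))$ with a single $\varphi$. By Lemma \ref{lem:rigid} at times $1$ and $2$, $\varphi$ is almost everywhere an invertible affine map. This is impossible, because the mean of $x[1](t)$ grows while that of $z(t)$ is constant.
\end{example}

\section{Connection with Related Literature}\label{sec6}

\textit{Stochastic bisimulation.} Conditions (i)--(iii), including the intersection with the support, are taken from \cite{PMSD}; a definition for nonlinear systems was proposed earlier in \cite{CDC15}. Both features of the definition matter here. Testing all measurable sets makes the relation a bijection on supports, whereas bisimulations in the sense of \cite{LS,DEP} may merge states. Intersecting with the support lets that bijection vary from one support to the next, which is what makes clocks possible.

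\medskip
\textit{Identifiability under nonlinear mixing.} The closest results we know give conditions under which a latent model is determined up to simple transformations. They cover conditionally exponential families \cite{iVAE}, Gaussian structural models with an intervention on every variable and differentiable mixing \cite{Buchholz}, and switching dynamical systems \cite{Balsells}. Ahuja, Hartford and Bengio \cite{Ahuja} reduce identifiability to finding the bijections that conjugate one mechanism to another. Lemma \ref{lem:rigid} and the input argument in Lemma \ref{lem:couple} are of the kind used in that literature. They cannot settle our question, because here the conjugating maps need not be linear and need not preserve dimension (Example \ref{ex:delay} and Remark \ref{rem:gauge}).

\medskip
\textit{Classical tools.} For two subspaces, Lemma \ref{lem:trace} reflects the invariance of canonical correlations under nonlinear changes of the marginals, which rests on the Hermite expansion of the bivariate normal law \cite{Lancaster}. The matrices $J_k$ are the truncated shifts of Halmos and Wallen \cite{HW}. In Lemma \ref{lem:phase}, the solutions of \eqref{eq:int} are treated as a behavior in the sense of \cite{Willems}, and the dimension test is modelled on the similarity criterion of Byrnes and Gauger \cite{BG}. The functions $j$ and $m$ in Theorem \ref{thm:main} come from the fundamental domain argument familiar from the topological classification of linear maps \cite{KR}.

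\section{Conclusions and outlook}\label{sec7}

For linear systems with zero--mean Gaussian disturbances, a Borel bisimulation can change the noise--reachable part in only two ways beyond linear equivalence: it can change the positive multiplicities of hidden delay lines and, given a clock, the phases of hidden blocks. This yields a complete classification under (H), and a complete classification up to chains with no spectral assumption.

We have not characterized bisimilarity by a single relation when (H) fails. Example \ref{ex:jordan} shows that the coupling from noise--free to noisy states then gives further obstructions. Nor have we determined the least dimension attainable by a single relation when \eqref{eq:inp} fails, or treated disturbances with nonzero mean.

\end{document}
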